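# Polynomial Preconditioning Loses Only a Constant Factor on Connected Enclosures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the unwanted eigenvalues of a matrix $A$ be enclosed in a continuum $K$, and let the wanted eigenvalue $\lambda$ lie in the unbounded component of its complement. We prove that for every $k$ there is a complex polynomial $p$ of degree at most $k$ for which the convergence exponent that $K$ guarantees for Arnoldi's method on $p(A)$ is at least $ck$ times the exponent for $A$. The factor $k$ cannot be exceeded, and the constant $c>0$ is independent of $K$, $\lambda$ and $k$. The main tool is a polynomial that imitates shift and invert and is one-to-one on the whole enclosure. For disconnected enclosures the statement is false. It holds with a loss of $\log(2k/\delta)$ when $\lambda$ is rightmost and the components have relative diameter at least $\delta$. We assume that the enclosure is given and that the arithmetic is exact.

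## 1. Introduction

### 1.1. Previous work on polynomial preconditioning

The storage of Arnoldi's method grows linearly with the number of steps, and its orthogonalization work grows quadratically. Saad [16] proposed to shorten the process by applying it to $p(A)$, where $p$ is a least squares polynomial of degree $k$ on a polygon around the unwanted eigenvalues. Each step then costs $k$ products with $A$. He presented the method as a substitute for shift and invert, and supported it by experiments.

When the enclosure is an interval, a disc or an ellipse, Chebyshev polynomials or powers map it onto a set of the same kind, and the convergence exponent is multiplied by exactly $k$. These are the enclosures used in Chebyshev acceleration [15].

Much less is known for other sets. Embree, Loe and Morgan [10], building on [3], bound the error in terms of a set containing the images of the unwanted eigenvalues. Their bound does not say how favorable this set can be made. In a symmetric example they observe that the rate per product hardly changes with the degree, until the wanted and unwanted images overlap. Loe and Morgan [12] give estimates for positive real spectra, and Henson and Morgan [11] develop the method for indefinite problems. Thornquist [17] proposed taking for $p$ a fixed approximation to the shifted inverse, as we shall do.

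From approximation theory we borrow Dzyadyk's device of averaging the Cauchy kernel along a level curve [9]. Andrievskii and Ruscheweyh [2] used related methods to construct univalent polynomial approximations in the disc. For a fixed smooth domain, Nagy and Totik [13] construct polynomials of large degree that peak at a prescribed boundary point with nearly the largest possible derivative. That is the smooth analogue of what we need, but it is not uniform in the domain and does not cover corners. We know of no earlier bound on the loss caused by polynomial preconditioning that is uniform in the degree and the gap, even for a general convex polygon.

### 1.2. Motivation

Let $g_K$ be the Green function of $K$ with pole at infinity, and let $\|\cdot\|_K$ be the maximum norm on $K$. The standard bounds for $m$ Arnoldi steps with $p(A)$ are governed by

$$\varepsilon_m(p)=\min\{\|q\circ p\|_K:\ \deg q\le m,\ q(p(\lambda))=1\}.$$

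It is classical [7, 14] that $\varepsilon_m(p)^{1/m}\to e^{-\Gamma(p)}$, where

$$\Gamma(p)=g_{p(K)}(p(\lambda)).$$

We call $\Gamma(p)$ the convergence exponent. Without preconditioning it equals $g_K(\lambda)$, and for degree $k$ it never exceeds $k\,g_K(\lambda)$. For linear systems with normal matrices, the unpreconditioned polynomial problem even gives a lower bound for all transpose-free algorithms [5].

The question is therefore whether $\Gamma(p)$ can always be made comparable to $k\,g_K(\lambda)$. If so, the guaranteed storage is divided by $k$ and the orthogonalization work by $k^2$, with the same number of products, all up to constants.

The difficult case is that of a poorly separated eigenvalue, $k\,g_K(\lambda)\ll1$. Suppose that $K$ is a polygon and that $\lambda$ lies at distance $\epsilon$ from a vertex of exterior angle $\alpha\pi$, $1<\alpha<2$, on the bisector. Then $g_K(\lambda)$ is of order $\epsilon^{1/\alpha}$. For fixed $k$, however, $\log(|p(\lambda)|/\|p\|_K)\le O(\epsilon)$. Thus no comparison of moduli can give the right exponent. We must show that the corner survives in $p(K)$ and is not covered by the image of another part of $K$. One could ensure this by approximating the shifted inverse with an error smaller than the gap, but that puts a factor $\log(1/\epsilon)$ in the degree.

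### 1.3. Overview of results

A *continuum* is a compact connected set with more than one point.

- For every continuum $K$ and every shift $\sigma$ with $0<g_K(\sigma)\le1$, a polynomial of degree $O(1/g_K(\sigma))$ reproduces on $K$ the values *and all first divided differences* of $1/(\sigma-z)$, to any fixed relative accuracy (Theorem 2.1).
- For every continuum $K$, every $\lambda$ with $g_K(\lambda)>0$ and every $k$, some $p$ of degree at most $k$ satisfies $\Gamma(p)\ge c\,k\,g_K(\lambda)$, together with the corresponding bound at every finite step (Theorem 3.3). No convexity or smoothness is assumed, and $\lambda$ need not be rightmost.
- There are finite unions of intervals for which no polynomial of degree at most $k$ improves the exponent appreciably (Proposition 4.1). If $K$ lies on one side of a line through $\lambda$ and its components have relative diameter at least $\delta$, the loss is $O(\log(2k/\delta))$ (Theorem 4.3).

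All comparisons are between bounds derived from the enclosure. They do not account for superlinear convergence on a particular matrix. The constants are absolute, and we make no attempt to optimize them.

## 2. A one-to-one substitute for shift and invert

### 2.1. Green functions and conformal maps

In each set $K$ considered below, every point lies on a continuum contained in $K$. We use the following standard facts [14]. The function $g_K$, extended by zero, is continuous and subharmonic in the plane and harmonic off $K$. It is positive exactly on the unbounded component $\Omega_K$ of the complement of $K$. If $\mu_K$ is the equilibrium measure, then

$$g_K(z)=\int\log|z-a|\,d\mu_K(a)-\log\operatorname{cap}K. \tag{2.1}$$

If $u$ is subharmonic in the plane, the maximum principle gives

$$u\le0\text{ on }K,\quad u(z)\le k\log|z|+O(1)\text{ at }\infty\quad\Longrightarrow\quad u\le k\,g_K. \tag{2.2}$$

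Three consequences are that $g_K$ decreases when $K$ grows, that $\Gamma(p)\le k\,g_K(\lambda)$ for $\deg p\le k$, and the Bernstein-Walsh inequality $|P|\le\|P\|_K\,e^{k g_K}$ for $\deg P\le k$. Enclosing $p(K)$ in a disc, we also obtain

$$g_{p(K)}(p(z))\ge\log\frac{|p(z)|}{\|p\|_K}. \tag{2.3}$$

Now let $K$ be a continuum, and let

$$\psi(w)=bw+b_0+b_1w^{-1}+\cdots,\qquad b=\operatorname{cap}K\ge\tfrac14\operatorname{diam}K,$$

map $|w|>1$ conformally onto $\Omega_K$. Put $\Psi(\xi)=\psi(e^\xi)$, so that $g_K(\Psi(\xi))=\operatorname{Re}\xi$. For $s\ge0$ the set $K_s=\{g_K\le s\}$ is a continuum with Green function $\max(g_K-s,0)$.

If $z\in K_s$, the function $F(v)=be^s/(\psi(e^s/v)-z)$ is univalent in the unit disc, with $F(0)=0$ and $F'(0)=1$. Koebe's estimates [8, Ch. 2] state that

$$\left|\frac{vF'(v)}{F(v)}\right|\le\frac{1+|v|}{1-|v|},\qquad |F(v)|\le\frac{|v|}{(1-|v|)^2}.$$

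In our notation they give

$$\left|\frac{\Psi'(\xi)}{\Psi(\xi)-z}\right|\le1+\frac{2}{\operatorname{Re}\xi-s}\qquad(z\in K_s,\ \operatorname{Re}\xi>s), \tag{2.4}$$

$$|z-a|\ge\operatorname{diam}K\cdot\sinh^2\frac{g_K(z)}2\qquad(a\in K,\ z\in\mathbf C). \tag{2.5}$$

### 2.2. Construction of the polynomial

Given $k$, let $\nu=\lfloor k/5\rfloor+1$. Let $J$ be the Jackson kernel, that is, the multiple of $(\sin(\nu\theta/2)/\sin(\theta/2))^{10}$ whose integral over $[-\pi,\pi]$ is one. It is a nonnegative trigonometric polynomial of degree at most $k$. It satisfies $J(\theta)\le C\nu\min(1,(\nu|\theta|)^{-10})$, and therefore

$$\int_{-\pi}^{\pi}|\theta|^jJ(\theta)\,d\theta\le Ck^{-j},\qquad 1\le j\le8. \tag{2.6}$$

Here and below, $C$ denotes an absolute constant that may change from line to line.

Let the shift be $\sigma=\Psi(\xi_0)$, and put $\gamma=\operatorname{Re}\xi_0=g_K(\sigma)$ and $\sigma_\theta=\Psi(\xi_0+i\theta)$. For $g_K(z)<\gamma$ define

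$$p(z)=\int_{-\pi}^{\pi}\frac{J(\theta)}{\sigma_\theta-z}\,d\theta. \tag{2.7}$$

This average of shifted inverses is a polynomial. Indeed, the expansion $1/(\psi(w)-z)=\sum_{j\ge0}E_j(z)w^{-j-1}$ converges uniformly on $|w|=e^\gamma$. Comparing coefficients gives

$$bE_0=1,\qquad bE_j=(z-b_0)E_{j-1}-\sum_{l=1}^{j-1}b_lE_{j-1-l},$$

so $E_j$ is a polynomial of degree $j$. Since $J$ has degree at most $k$,

$$p(z)=\sum_{j=1}^{k}e^{-j\xi_0}\Big(\int_{-\pi}^{\pi}J(\theta)e^{-ij\theta}\,d\theta\Big)E_{j-1}(z). \tag{2.8}$$

Only the first $k$ Laurent coefficients of $\psi$ enter this formula.

### 2.3. Error analysis

We write $p[z,z']=(p(z)-p(z'))/(z-z')$, with $p[z,z]=p'(z)$.

**Theorem 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $K$ be a continuum, $\gamma=g_K(\sigma)>0$, $0<\tau\le\min(\gamma,1)$ and $k\ge1/\tau$. Put $\eta=C_0/(k\tau)$. Then the polynomial (2.8) satisfies, for all $z,z'\in K_{\gamma-\tau}$,*

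$$|(\sigma-z)p(z)-1|\le\eta,\qquad |(\sigma-z)(\sigma-z')\,p[z,z']-1|\le\eta. \tag{2.9}$$

*In particular, $p$ is one-to-one on $K_{\gamma-\tau}$ if $\eta<1$.*

**Proof.** Fix $|\theta|\le\pi$ and put $h=|\theta|/\tau$. Consider the polygonal path

$$\xi_0\ \to\ \xi_0+|\theta|\ \to\ \xi_0+|\theta|+i\theta\ \to\ \xi_0+i\theta.$$

For $z\in K_{\gamma-\tau}$, integration along this path gives

$$R_\theta(z):=\frac{\sigma-z}{\sigma_\theta-z}=e^{-I},\qquad I=\int\frac{\Psi'(\xi)}{\Psi(\xi)-z}\,d\xi.$$

Apply (2.4) with $s=\gamma-\tau$. Each horizontal side contributes at most $|\theta|+2\log(1+h)$ to $|I|$, and the vertical side at most $|\theta|+2h/(1+h)$. As $|\theta|\le\min(h,\pi)$, we find

$$|I|\le B(h):=\min\{9h,\ 3\pi+2+4\log(1+h)\}.$$

Using the first bound for $h\le1$ and the second for $h\ge1$, we see that both $|R_\theta(z)-1|$ and $|R_\theta(z)R_\theta(z')-1|$ are at most

$$e^{2B(h)}-1\le C(h+h^8).$$

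By (2.7),

$$(\sigma-z)p(z)=\int JR_\theta(z)\,d\theta,\qquad(\sigma-z)(\sigma-z')\,p[z,z']=\int JR_\theta(z)R_\theta(z')\,d\theta.$$

Hence (2.6) bounds both errors by $C((k\tau)^{-1}+(k\tau)^{-8})\le 2C/(k\tau)$. ∎

For fixed $\eta$, $\gamma\le1$ and $\tau=\gamma/2$, the degree is $O(1/\gamma)$. This order is needed for the first inequality alone. The polynomial $1-(\sigma-z)p(z)$ equals one at $\sigma$, so by the Bernstein-Walsh inequality its degree is at least $\log(1/\eta)/\gamma$.

**Corollary 2.2.** *In Theorem 2.1, suppose that $\eta\le1/10$ and that all eigenvalues of $A$ lie in $K_{\gamma-\tau}$. Put $f=\sigma-1/p$. Then $p(A)=(\sigma I-f(A))^{-1}$, the matrices $A$, $p(A)$ and $f(A)$ have the same invariant subspaces, and*

$$|f[z,z']-1|\le4\eta\qquad(z,z'\in K_{\gamma-\tau}).$$

**Proof.** We have $f[z,z']=p[z,z']/(p(z)p(z'))$. By (2.9) this differs from one by at most $(3\eta+\eta^2)/(1-\eta)^2\le4\eta$. Since $p$ is one-to-one with nonzero derivative on the spectrum, it has an analytic inverse there. Hence $A$ is a polynomial in $p(A)$, and the assertion on invariant subspaces follows. ∎

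Thus Arnoldi's method with $p(A)$ is *exact* shift and invert for a matrix with the same Schur vectors as $A$. Every difference of two eigenvalues, however small, is preserved to relative accuracy $4\eta$. Moreover, an equation $p(z)=\mu$ has at most one root in $K_{\gamma-\tau}$. This removes the ambiguity in recovering eigenvalues that was noted in [16, §4].

## 3. Convergence of the preconditioned Arnoldi method

### 3.1. Poorly separated eigenvalues

From now on $C_1=10C_0$.

**Proposition 3.1.** *Let $K$ be a continuum, $0<\tau\le1/32$, $k\ge C_1/\tau$ and $y_0$ real. Let $p$ be the polynomial (2.8) for $\xi_0=32\tau+iy_0$. Then:*

(i) *$p$ is one-to-one on $K_{31\tau}$.*

(ii) *$|p(z_1)|\ge e\,\|p\|_K$ at the point $z_1=\Psi(30\tau+iy_0)$.*

(iii) *If $\lambda=\Psi(x+iy)$ with $0<x\le30\tau$ and $|y-y_0|\le\tau/2$, then $\Gamma(p)\ge x/(1200\tau)$.*

**Proof.** Theorem 2.1 applies with $\eta\le1/10$, which gives (i).

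Let $a\in K$ be nearest to $\sigma$, and put $d=|\sigma-a|$. Integrating (2.4) with $s=0$ along the segment from $\xi_0$ to $\xi_0-2\tau$, we get $z_1-a=(\sigma-a)e^{I}$, where

$$|I|\le2\tau\Big(1+\frac{2}{30\tau}\Big)<\frac15.$$

Therefore $|z_1-\sigma|\le(e^{1/5}-1)d<d/4$. By (2.9), $|p(z_1)|\ge3.6/d$ while $\|p\|_K\le1.1/d$. This proves (ii).

For (iii), consider $u(\xi)=g_{p(K)}(p(\Psi(\xi)))\ge0$. By (i), the point $p(\Psi(\xi))$ does not belong to $p(K)$ when $0<\operatorname{Re}\xi<31\tau$. So $u$ is harmonic in this whole strip. By (ii) and (2.3), $u(30\tau+iy_0)\ge1$. Harnack's inequality in the disc of radius $\tau$ about this point gives $u(30\tau+iy)\ge1/3$.

The map $\xi\mapsto\tan(\pi(\xi-iy)/(62\tau))$ sends the strip conformally onto the right half-plane. For a nonnegative harmonic function $U$ in that half-plane, Harnack's inequality says that $U(t)/t$ is nonincreasing for $t>0$. Consequently

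$$\Gamma(p)=u(x+iy)\ge\frac13\tan\frac{\pi x}{62\tau}\,\tan\frac{\pi}{62}\ge\frac13\Big(\frac{\pi}{62}\Big)^2\frac x\tau\ge\frac{x}{1200\tau}.\qquad∎$$

The proposition leads to the following procedure, intended for $32C_1\le k\le1/g_K(\lambda)$.

**Algorithm: Arnoldi with a One-to-One Preconditioner**

(1) *Start:* Choose the enclosure $K$ and the degree $k$, and set $\tau=C_1/k$. Estimate the argument of $\psi^{-1}(\lambda)$ to within $\tau/2$, and call the estimate $y_0$.

(2) *Polynomial:* Form $p$ from (2.8) with $\xi_0=32\tau+iy_0$.

(3) *Arnoldi iteration:* Build a Krylov subspace of $p(A)$, and extract approximate eigenvectors of $A$ from it.

The distance from $\lambda$ to $K$ is not used. The shift is placed at a distance determined by the degree, and the outer iteration resolves the smaller scales.

### 3.2. Arbitrary degrees and finitely many steps

We first reverse the Bernstein-Walsh inequality with absolute constants.

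**Lemma 3.2.** *Let $c_1=1/(133C_1)$. For every continuum $K$, every $\lambda\in\Omega_K$ and every $N\ge0$, there is a nonzero polynomial $P$ of degree at most $N$ with*

$$|P(\lambda)|\ge e^{c_1Ng_K(\lambda)-1}\|P\|_K.$$

**Proof.** Write $g=g_K(\lambda)$. If $g\le15/16$, apply Proposition 3.1(ii) with $\tau=g/30$, $z_1=\lambda$ and $k=\lceil30C_1/g\rceil\le31C_1/g$. Then $P=p^{\lfloor N/k\rfloor}$ satisfies

$$\log\frac{|P(\lambda)|}{\|P\|_K}\ge\frac{Ng}{31C_1}-1.$$

If $15/16<g\le4$, apply this to the larger continuum $K_{g-15/16}$, whose Green function at $\lambda$ is $15/16\ge15g/64$.

If $g>4$, take $P=(z-a)^N$ with $a\in K$. Then use (2.5) and the inequality $\sinh^2(g/2)\ge e^{g/2}$. ∎

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $K$ be a continuum, $\lambda\in\Omega_K$, $g=g_K(\lambda)$ and $k\ge1$. Then there is a nonconstant polynomial $p$ of degree at most $k$ such that*

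$$c\,kg\le\Gamma(p)\le kg,\qquad e^{-mkg}\le\varepsilon_m(p)\le e^{1-c\,mkg}\quad\text{for all }m\ge0.$$

*If $kg\le1$, then $p$ can be taken one-to-one on a neighborhood of $K\cup\{\lambda\}$.*

**Proof.** The inequalities $\Gamma(p)\le kg$ and $\varepsilon_m(p)\ge e^{-mkg}$ hold for every $p$, by (2.2). For the others, let $c_2=1/(1200C_1)$ and distinguish three cases.

*Case 1: $kg\le1$ or $k=1$.* If $k<32C_1$, take $p(z)=z$. Otherwise use Proposition 3.1 with $\tau=C_1/k\ge g$, choosing $y_0$ so that $\lambda=\Psi(g+iy_0)$. Either way $\Gamma(p)\ge c_2kg$, and $p$ is one-to-one near $K\cup\{\lambda\}$.

*Case 2: $1<kg<2/c_1$.* Case 1 applies to $k'=\max(1,\lfloor1/g\rfloor)\le k$. As $k'g\ge1/2$, it gives $\Gamma(p)\ge c_2/2\ge c_1c_2kg/4$.

*Case 3: $kg\ge2/c_1$.* Take the polynomial of Lemma 3.2 with $N=k$. By (2.3), $\Gamma(p)\ge c_1kg-1\ge c_1kg/2$.

In all cases $\Gamma(p)\ge c_1c_2kg/4$. The set $p(K)$ is again a continuum. Lemma 3.2, applied to it at the point $p(\lambda)$, gives $\varepsilon_m(p)\le e^{1-c_1m\Gamma(p)}$. The theorem follows with $c=c_1^2c_2/4$. ∎

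### 3.3. Consequences for matrices

**Corollary 3.4.** *Let $K$, $\lambda$, $g$, $k$ and $p$ be as in Theorem 3.3.*

(a) *Let $\lambda$ be a simple eigenvalue of $A$, with eigenvector $u$ and spectral projector $\Pi$. Suppose that $\|P(A)(I-\Pi)\|\le\kappa\|P\|_K$ for all polynomials $P$. If $\Pi v\ne0$, the subspace $\mathcal K=\operatorname{span}\{v,p(A)v,\dots,p(A)^mv\}$ satisfies*

$$\sin\angle(u,\mathcal K)\le\kappa\,\frac{\|v\|}{\|\Pi v\|}\,e^{1-c\,mkg}.$$

(b) *Suppose instead that $\|P(A)\|\le\kappa\|P\|_K$ for all polynomials $P$. Then $m$ steps of GMRES for a system with matrix $A-\lambda I$, preconditioned on the right by the polynomial $z\mapsto p[z,\lambda]$ of $A$, give a relative residual of at most $\kappa e^{1-c\,mkg}$.*

**Proof.** Let $q$ attain $\varepsilon_m(p)$. In (a), the vector $q(p(A))v\in\mathcal K$ differs from $\Pi v$ by at most $\kappa\varepsilon_m(p)\|v\|$. In (b), the preconditioned matrix is $p(A)-p(\lambda)I$, and $q(p(\lambda)+\cdot)$ is an admissible residual polynomial. ∎

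If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal and the other eigenvalues lie in $K$, then (a) holds with $\kappa=\|X\|\|X^{-1}\|$. If $K$ contains the numerical range of the restriction of $A$ to the range of $I-\Pi$, then (a) holds with $\kappa=(1+\sqrt2)\|I-\Pi\|$, by [6].

Put $\ell=1+\log(\kappa\|v\|/(\epsilon\|\Pi v\|))$. By (a), accuracy $\epsilon$ is reached in $\lceil\ell/(ckg)\rceil$ Arnoldi steps, which use at most $k+\ell/(cg)$ products. So for every $k\le\ell/g$ the number of products is $O(\ell/g)$, as it is without preconditioning, while the dimension of the subspace is $O(\ell/(kg))$.

Since $p(K)$ is a continuum, the theorem can also be iterated. This corresponds to extending the double preconditioning of [10] to any number of levels.

**Corollary 3.5.** *For each $\beta>0$ there is an integer $d$ with the following property. If $K$ is a continuum and $0<g=g_K(\lambda)\le1$, there is a composition $P$ of polynomials of degree at most $d$ such that $|P(\lambda)|\ge e\|P\|_K>0$ and $\deg P\le d^2g^{-1-\beta}$.*

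**Proof.** Choose $d$ with $cd\ge d^{1/(1+\beta)}$ and $c_1d\ge2$. After $j$ applications of Theorem 3.3 with $k=d$, the exponent is at least $d^{j/(1+\beta)}g$. For the first $j$ that makes this at least one, $d^j\le d\,g^{-1-\beta}$. Finish by applying Lemma 3.2 with $N=d$. ∎

No polynomial of degree less than $1/g$, composite or not, achieves this separation.

## 4. Disconnected enclosures

### 4.1. An example without gain

**Proposition 4.1.** *For every $k$ and $\epsilon>0$ there is a finite union $K$ of intervals in $[-2,-1]$ such that, for $\lambda=0$, every nonconstant polynomial $p$ of degree at most $k$ satisfies $\Gamma(p)\le(1+\epsilon)g_K(0)$.*

**Proof.** Choose $M$ so that $V=M-2k>0$ and $M/V<1+\epsilon$. Take $a_1,\dots,a_M\in(-2,-1)$ algebraically independent over $\mathbf Q$. For small $\delta$, let $K$ be the union of the intervals $I_j=[a_j,a_j+\delta]$. The Bernstein-Walsh inequality for $\prod_j(z-a_j)$ gives

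$$g_K(0)\ge M^{-1}\log(1/\delta). \tag{4.1}$$

Suppose that the assertion fails for a sequence $\delta\to0$, with polynomials $p_\delta$. The exponent is unchanged by affine transformations of $p_\delta$. We may therefore assume that $p_\delta(0)=0$ and that the coefficient vector has norm one. Passing to a subsequence, $p_\delta$ converges to a nonconstant polynomial $p_0$.

Let $p_0$ take $V_0$ distinct values at the points $a_j$, and choose one point for each value. Every $a_j$ is algebraic over the field generated by these $V_0$ points and the at most $k-1$ free coefficients of the monic multiple of $p_0$. Hence $M\le V_0+k-1$. As $p_0$ has fewer than $k$ critical points, we can select $V$ points $a_j$ with distinct values and with $p_0'(a_j)\ne0$.

For small $\delta$, the corresponding continua $p_\delta(I_j)$ have capacity at least $c'\delta$ and mutual distances at least $c'$, where $c'>0$ is independent of $\delta$. The average of their equilibrium measures has logarithmic energy at most $V^{-1}\log(1/\delta)+O(1)$. This bounds $-\log\operatorname{cap}p_\delta(K)$, so (2.1) gives

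$$\Gamma(p_\delta)\le V^{-1}\log(1/\delta)+O(1).$$

Together with (4.1), this contradicts $\Gamma(p_\delta)>(1+\epsilon)g_K(0)$. ∎

### 4.2. Rightmost eigenvalues

The example uses very small components. For a rightmost eigenvalue this is the only obstruction, up to a logarithm. Let $G_K(z,z')$ be the symmetric Green function of $\Omega_K\cup\{\infty\}$, extended by zero. By conformal invariance, $G_K(\lambda,\sigma)$ is the convergence exponent of exact shift and invert at $\sigma$. The next lemma is an inequality of the type studied by Ancona [1]; see also [4].

**Lemma 4.2.** *There is an absolute constant $c_3>0$ such that, if $K\subset\{\operatorname{Re}z\le0\}$ is as in Section 2.1, $0\notin K$ and $t>0$, then $G_K(0,t)\ge c_3\,g_K(0)/g_K(t)$.*

**Proof.** By scaling we may take $t=1$. If $|z|\le2$ and $a\in K$, then $|z-a|\le|2+i\operatorname{Im}z-a|$. By (2.1) and Harnack's inequality in the right half-plane,

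$$g_K(z)\le g_K(2+i\operatorname{Im}z)\le Cg_K(1)\qquad(|z|\le2).$$

The set $1/K$ also lies in the closed left half-plane, and $G_K(0,z)=g_{1/K}(1/z)$. The same bound therefore gives $G_K(0,z)\le CG_K(0,1)$ for $|z|=1/2$.

Let $U$ be the component of $\{|z|<1\}\setminus K$ containing $0$, and let $\omega$ be its harmonic measure at $0$. The function $\phi(z)=\log^+(2|z|)/\log2$ is subharmonic and nonnegative. It vanishes at $0$ and equals one on the unit circle. Its Riesz measure has mass $1/\log2$ and lies on $|z|=1/2$. The Green function of $U$ is at most $G_K$, so the Poisson-Jensen formula [14, §4.5] gives

$$\omega(\{|z|=1\})\le\int\phi\,d\omega\le\frac1{\log2}\max_{|z|=1/2}G_K(0,z)\le CG_K(0,1).$$

Since $g_K$ vanishes on the rest of $\partial U$, we conclude that $g_K(0)=\int g_K\,d\omega\le Cg_K(1)G_K(0,1)$. ∎

**Theorem 4.3.** *There is an absolute constant $c_4>0$ with the following property. Let the compact set $K$ lie in a closed half-plane whose boundary passes through $\lambda\notin K$. Suppose that every component of $K$ has diameter at least $\delta\max_{z\in K}|z-\lambda|$, where $0<\delta\le1$. Then for every $k\ge1$ there is a nonconstant polynomial $p$ of degree at most $k$ with*

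$$\Gamma(p)\ge\frac{c_4\,k\,g_K(\lambda)}{\log(2k/\delta)}.$$

**Proof.** Normalize so that $\lambda=0$, $K\subset\{\operatorname{Re}z\le0\}$ and $\max_K|z|=1$. Put

$$g=g_K,\qquad Q=2k/\delta\ge2,\qquad L=\log Q,\qquad\rho=\delta/(4k^2)\ge Q^{-2}.$$

*Step 1: continuity.* Applying (2.5) to a nearest component gives $g(z)\le2(\operatorname{dist}(z,K)/\delta)^{1/2}$. Applying (2.2) to $g(\cdot+h)-2(|h|/\delta)^{1/2}$ then gives

$$|g(z)-g(z')|\le2(|z-z'|/\delta)^{1/2}. \tag{4.2}$$

This argument uses only the lower bound on the diameters of the components.

*Step 2: a Fekete polynomial.* Let $a_1,\dots,a_k\in K$ maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials $l_j$ are then bounded by one on $K$. Let $W$ be the multiple of $\prod_j(z-a_j)$ normalized by $\min_j|W'(a_j)|=1$. We have

$$W(z)=W'(a_j)(z-a_j)l_j(z),\qquad\sum_jl_j=1,$$

from which $\|W\|_K\le2$ and $|W(z)|\ge\operatorname{dist}(z,K)/k$.

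By (4.2), $g\le1/k$ on the set $\{|W|\le\rho/k\}$, whose Green function is $k^{-1}\log^+(k|W|/\rho)$. Applying (2.2) on that set, we obtain

$$\frac{|W(z)|}{\|W\|_K}\ge\frac{\rho}{2k}\,e^{kg(z)-1}\ge Q^{-5}e^{kg(z)}\qquad\text{whenever }kg(z)>1. \tag{4.3}$$

*Step 3: the preconditioner.* Fix an absolute constant $T\ge24$ so large that $(8T/5)\,2^{(20-T)/2}\le c_3/2$. If $k<TL$, the polynomial $p(z)=z$ proves the theorem. If $kg(0)\ge10L$, then $p=W$ does, by (4.3) and (2.3).

Otherwise put $s=10L/k$ and $\gamma=TL/k$, so that $0<g(0)<s<\gamma\le1$. Choose $t>0$ with $g(t)=\gamma$, and define

$$r=\frac{W}{W(t)},\qquad p(z)=\frac{1-r(z)}{t-z},\qquad D=\{g\le s\}.$$

At points within distance $\rho$ of $D$ we have $g\le s+1/k<\gamma$. In particular $\operatorname{dist}(t,D)>\rho$. Since $g\ge\log|z|$, these points and $t$ have modulus at most $e$. By (4.3), $\|r\|_K\le Q^{5-T}$, so the Bernstein-Walsh inequality gives $|r|\le eQ^{15-T}\le Q^{17-T}$ at these points.

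Write $p=1/(t-z-H)$, where $H=-(t-z)r/(1-r)$. Then $|H|\le12Q^{17-T}$ within distance $\rho$ of $D$. For $z,z'\in D$ it follows that

$$|H[z,z']|\le24Q^{17-T}/\rho\le24Q^{19-T}<1.$$

This is immediate if $|z-z'|\ge\rho$, and otherwise follows from the maximum principle in $z'$. Hence $z+H(z)$, and with it $p$, is one-to-one on $D$.

*Step 4: comparison with shift and invert.* Let $S(z)=1/(t-z)$. On $D$ we have $|p-S|\le Q^{19-T}$. The components of $S(K)$ have diameter at least $\delta/16$. By (4.2) for this set, $g_{S(K)}$ varies by at most $\eta=8Q^{(20-T)/2}$ between $S(z)$ and $p(z)$, for each $z\in D$.

In particular $g_{S(K)}\le\eta$ on $p(K)$, so (2.2) gives $g_{p(K)}\ge g_{S(K)}-\eta$. Therefore

$$u(z):=g_{p(K)}(p(z))\ge g_{S(K)}(S(z))-2\eta=G_K(z,t)-2\eta\qquad(z\in D).$$

Because $p$ is one-to-one on $D$, the function $u-G_K(\cdot,t)+2\eta g/s$ is harmonic in $\{0<g<s\}$. On the boundary of this set it is nonnegative where $g=s$, and it is zero at the remaining points, which lie in $K$. It is thus nonnegative at $0$. By Lemma 4.2 and the choice of $T$,

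$$\Gamma(p)=u(0)\ge\frac{g(0)}{\gamma}\Big(c_3-\frac{T\eta}{5}\Big)\ge\frac{c_3}{2T}\,\frac{k\,g(0)}{L}.\qquad∎$$

Each component of a closed $\epsilon$-pseudospectrum contains a disc of radius $\epsilon$. Theorem 4.3 therefore applies to the pseudospectrum of the unwanted part of any matrix, whatever the number of components, provided that it lies to the left of $\lambda$. It also applies to a finite union of real intervals with $\lambda$ in one of the gaps.

## 5. Summary and Conclusion

For a connected enclosure, a suitable preconditioner of degree $k$ multiplies the guaranteed convergence exponent of Arnoldi's method by $k$, up to an absolute constant. No polynomial can multiply it by more than $k$. For a poorly separated eigenvalue, the proof rests on making the polynomial one-to-one on the enclosure. This costs only a constant factor more in degree than a rough approximation of the shifted inverse. For disconnected enclosures there may be almost no gain, but for a rightmost eigenvalue the loss is at most logarithmic in the degree and in the size of the smallest component.

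Several questions remain open. Our constants are too small to guide an implementation, and the best value of $c$ is unknown. We have not shown that the logarithm in Theorem 4.3 has the right order. We have treated one target eigenvalue, with complex coefficients, a known enclosure and no rounding errors. Finally, our results do not decide whether the least squares polynomial of [16] itself has a bounded loss.
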